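\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{A Short Analysis of Relaxed Optimal Thresholding Algorithms
for Compressed Sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} The relaxed optimal $k$-thresholding algorithm ROT$\omega$ and
its pursuit version ROTP$\omega$ solve $\omega$ convex compression problems before
each thresholding. Zhao and Luo proved that both algorithms recover sparse signals
stably under a restricted isometry property (RIP) of order $3k$. We give a
self-contained proof of their theorem in about a page. The proof follows the residual
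of the compressed vector restricted to the support of the target, and convexity shows
that one compression can increase this residual only by a fixed amount. No splitting
into sorted blocks, case analysis or quadratic inequality is needed. All the constants
in the theorem improve. In particular, the bounds $\delta_{3k}\le 1/7$ for ROTP2 and
$\delta_{3k}\le 1/9$ for ROTP3 can be relaxed to $0.19$ and $0.16$, respectively.

\section{Introduction}

A basic task in compressed sensing is to reconstruct the $k$ most significant entries
of a signal $x\in\mathbb{R}^n$ from measurements $y=Ax+\nu$, where $A$ is an
$m\times n$ matrix with $m<n$ and $\nu$ is noise. A standard model for this task is
\begin{equation}\label{L0}
\min_z\{\|y-Az\|_2^2:~\|z\|_0\le k\}.
\end{equation}
Iterative hard thresholding \cite{BD09} and hard thresholding pursuit \cite{F11}
attack (\ref{L0}) by taking a gradient step and keeping its $k$ largest magnitudes.
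Zhao \cite{Z20} proposed keeping instead the $k$ entries that fit $y$ best. This gives
the optimal $k$-thresholding algorithm (OT) and its pursuit version (OTP). Replacing
the binary selection problem by its convex relaxation, solved $\omega$ times in
succession, gives ROT$\omega$ and ROTP$\omega$. The case $\omega=1$ was analyzed in
\cite{Z20}. The guarantee for every $\omega$ is the main theorem of Zhao and Luo
\cite[Theorem 4.5]{ZL21}.

The difficulty is that the compressed vectors need not be sparse, so the RIP does not
apply to them. The proof in \cite{ZL21} sorts the weights, cuts them into blocks of
size $k$, and bounds the sum of the block maxima. It does this for two different
tails, one in the compression loop and one after thresholding. It then separates two
cases by an auxiliary parameter, optimizes that parameter, and solves one quadratic
inequality for the thresholding step and another for the pursuit step. The later RIP
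analyses known to us keep most of these tools. The most compact is that of Meng and
Zhao \cite[Lemmas 3--6]{MZ22} for $\omega=1$. It has no case distinction, but it quotes
the block, thresholding and pursuit lemmas from \cite{Z20,ZL21}. For general $\omega$,
the heavy-ball analysis of Sun, Zhou and Zhao \cite{SZZ23} builds on Lemmas 4.1--4.3
of \cite{ZL21}.

This paper gives a simpler proof, based on two observations. Let $S$ index the $k$
largest magnitudes of $x$, and let $z^{(j)}$ be the vector obtained after $j$
compressions. First, we follow $\|y-Az^{(j)}_S\|_2$ rather than $\|y-Az^{(j)}\|_2$.
This quantity obeys a one-line recursion that ends at a $k$-sparse vector. The RIP
applies directly to that vector, so the second tail and the two cases never arise, and
thresholding becomes an exchange of entries. Second, the one remaining tail is a convex
function of the weights. It is therefore largest at binary weights, where the RIP again
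applies directly. This replaces the sorted blocks and saves a factor of two.

Several ingredients come from earlier work. Testing each compression against the
indicator vector of $S$ is the idea of \cite{Z20} and \cite[Lemma 4.3]{ZL21}. Zhao
\cite[proof of Lemma 2.2]{Z20} noted that the relaxed feasible set has binary extreme
points, and used this to justify the relaxation. The use of convex combinations of
sparse vectors in place of sorted blocks is familiar from the work of Cai and Zhang
\cite{CZ14} on $\ell_1$-minimization. The exchange argument for thresholding and the
noiseless part of the pursuit estimate follow Foucart \cite{F11}. Everything we use is
proved below.

Section 2 recalls the algorithms. Section 3 proves an error bound (Theorem \ref{main})
and reads off the theorem of Zhao and Luo with its original constants (Corollary
\ref{ZL}). Section 4, which is not needed for this, treats OT and OTP. Section 5
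concludes the paper.

\emph{Notation.} Throughout, $1\le k\le n$ and $\omega\ge1$ are integers. A vector is
$k$-sparse if its support $\supp(v)$ has at most $k$ elements, and
$\|v\|_0=|\supp(v)|$. For an index set $T$ with complement $\overline T$, the vector
$v_T\in\mathbb{R}^n$ agrees with $v$ on $T$ and vanishes elsewhere. The all-ones vector
is $\e$, so $\e_T$ is the indicator vector of $T$. The symbol $\otimes$ is the
entrywise product. The hard thresholding of $v$ is ${\cal H}_k(v)=v_T$, where $T$
indexes $k$ largest magnitudes of $v$, with ties broken arbitrarily.

\section{Relaxed optimal thresholding algorithms}

\textbf{ROT$\omega$ and ROTP$\omega$ Algorithms} \cite{Z20,ZL21}. Given
$(A,y,k,\omega)$ and a point $x^0$, repeat the following steps for $p=0,1,\dots$
\begin{itemize}
\item[S1.] Set $z^{(0)}=u^p:=x^p+A^T(y-Ax^p)$. For $j=1,\dots,\omega$, take any
solution $w^{(j)}$ of
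\begin{equation}\label{QP}
\min_w\{\|y-A(z^{(j-1)}\otimes w)\|_2^2:~\e^Tw=k,~0\le w\le\e\}
\end{equation}
and set $z^{(j)}=z^{(j-1)}\otimes w^{(j)}$.
\item[S2.] Set $x^\#={\cal H}_k(z^{(\omega)})$. In ROT$\omega$, the next iterate is
$x^{p+1}=x^\#$. In ROTP$\omega$, the next iterate $x^{p+1}$ solves
\begin{equation}\label{LS}
\min_v\{\|y-Av\|_2^2:~\supp(v)\subseteq\supp(x^\#)\}.
\end{equation}
\end{itemize}

From now on, $S$ is a set of exactly $k$ indices of largest magnitudes of $x$. We put
$\nu':=Ax_{\overline S}+\nu$, so that $y=Ax_S+\nu'$. All one-step estimates below
concern a $k$-sparse iterate $x^p$. This is automatic for $p\ge1$. For $p=0$ it is
used tacitly in \cite{ZL21}, and it cannot be dropped (Remark \ref{start}).

\section{Guaranteed performance of ROT$\omega$ and ROTP$\omega$}

\begin{Def}\emph{\cite{CT05}} The restricted isometry constant $\delta_q$ of $A$ is
the least $\delta\ge0$ such that
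$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $q$-sparse $v$.
\end{Def}

Equivalently, $\delta_q$ is the largest spectral norm of a principal submatrix of order
at most $q$ of the symmetric matrix $I-A^TA$. Hence $\delta_q$ is nondecreasing in $q$,
and
\begin{equation}\label{RIP}
\|[(I-A^TA)v]_T\|_2\le\delta_q\|v\|_2\qquad\textrm{whenever }|T\cup\supp(v)|\le q.
\end{equation}
We need two lemmas. The first extends the upper RIP bound to fractional weights.

\begin{Lem}\label{convex}
Let $v\in\mathbb{R}^n$ and $w\in{\cal Q}:=\{w:~\e^Tw\le k,~0\le w\le\e\}$. Then
$$\|A(v\otimes w)\|_2\le\sqrt{1+\delta_k}\,\max_{|T|\le k}\|v_T\|_2 .$$
\end{Lem}

\emph{Proof.} The left-hand side is convex in $w$, so it suffices to consider the
extreme points of the polytope ${\cal Q}$. These are binary. Indeed, two fractional
entries can be perturbed by $\pm(t,-t)$ within ${\cal Q}$ for small $t>0$, and a lone
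fractional entry forces $\e^Tw<k$ and can be perturbed by $\pm t$. For $w=\e_T$ with
$|T|\le k$, the claim follows from the definition of $\delta_k$. \hfill$\Box$

\vskip 0.08in
The second lemma handles the pursuit step by treating signal and noise separately.

\begin{Lem}\label{pursuit}
If $\delta_{2k}<1$, the solution $x^+$ of (\ref{LS}) satisfies
$$\|x^+-x_S\|_2\le\frac{\|x^\#-x_S\|_2}{\sqrt{1-\delta_{2k}^2}}
+\frac{\|\nu'\|_2}{\sqrt{1-\delta_k}} .$$
\end{Lem}

\emph{Proof.} Let $X=\supp(x^\#)$. Since $\delta_k<1$, the solution of (\ref{LS}) is
unique and linear in $y$. Thus $x^+=a+b$, where $a$ and $b$ are the solutions for the
data $Ax_S$ and $\nu'$. As $Ab$ is an orthogonal projection of $\nu'$, we have
$\sqrt{1-\delta_k}\|b\|_2\le\|Ab\|_2\le\|\nu'\|_2$. The vector $h=a-x_S$ is supported
in $X\cup S$, agrees with $x^\#-x_S$ outside $X$, and satisfies the normal equations
$(A^TAh)_X=0$. By (\ref{RIP}),
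$$\|h\|_2^2=\|[(I-A^TA)h]_X\|_2^2+\|h_{\overline X}\|_2^2
\le\delta_{2k}^2\|h\|_2^2+\|x^\#-x_S\|_2^2 .$$
Since $x^+-x_S=h+b$, the claim follows. \hfill$\Box$

\vskip 0.08in
We can now prove the main result.

\begin{Thm}\label{main}
Let $y=Ax+\nu$, let $\delta_{2k}<1$, and let $x^p$ be $k$-sparse. Put
$\kappa=\sqrt{(1+\delta_k)/(1-\delta_k)}$ and
$$\rho=\kappa(\delta_{2k}+\omega\delta_{3k})+\sqrt2\,\delta_{3k},\qquad
C_1=(\omega+1)\kappa+\sqrt2,\qquad C_2=\frac{2}{\sqrt{1-\delta_k}} .$$
\begin{itemize}
\item[\emph{(i)}] The next iterate of ROT$\omega$ satisfies
$$\|x^{p+1}-x_S\|_2\le\rho\|x^p-x_S\|_2+C_1\|A^T\nu'\|_2+C_2\|\nu'\|_2 .$$
\item[\emph{(ii)}] The next iterate of ROTP$\omega$ satisfies
$$\|x^{p+1}-x_S\|_2\le
\frac{\rho\|x^p-x_S\|_2+C_1\|A^T\nu'\|_2+C_2\|\nu'\|_2}{\sqrt{1-\delta_{2k}^2}}
+\frac{\|\nu'\|_2}{\sqrt{1-\delta_k}} .$$
\end{itemize}
\end{Thm}

\emph{Proof.} Write $u=u^p$, $z=z^{(\omega)}$, and
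$\varepsilon_t=\delta_{tk}\|x^p-x_S\|_2+\|A^T\nu'\|_2$ for $t=2,3$. Since
$u-x_S=(I-A^TA)(x^p-x_S)+A^T\nu'$, inequality (\ref{RIP}) gives
\begin{equation}\label{grad}
\|u_S-x_S\|_2\le\varepsilon_2,\qquad
\|u_{T\setminus S}\|_2\le\varepsilon_3\quad\textrm{whenever }|T|\le k .
\end{equation}

\emph{Compression.} For $j\ge1$ we have $z^{(j)}=u\otimes w$, where
$w=w^{(1)}\otimes\cdots\otimes w^{(j)}$ lies in ${\cal Q}$ because $0\le w\le w^{(1)}$.
Lemma \ref{convex} with $v=u_{\overline S}$, together with (\ref{grad}), gives
$\|Az^{(j)}_{\overline S}\|_2\le\sqrt{1+\delta_k}\,\varepsilon_3$. As $\e_S$ is feasible
in (\ref{QP}), it follows that
\begin{equation}\label{key}
\|y-Az^{(j)}_S\|_2\le\|y-Az^{(j)}\|_2+\|Az^{(j)}_{\overline S}\|_2
\le\|y-Az^{(j-1)}_S\|_2+\sqrt{1+\delta_k}\,\varepsilon_3 .
\end{equation}
Summing over $j=1,\dots,\omega$ and substituting $y=Ax_S+\nu'$, we get
$$\|A(z_S-x_S)\|_2\le\|A(u_S-x_S)\|_2+\omega\sqrt{1+\delta_k}\,\varepsilon_3
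+2\|\nu'\|_2 .$$
Both $z_S-x_S$ and $u_S-x_S$ are $k$-sparse, so the RIP and (\ref{grad}) yield
\begin{equation}\label{onS}
\|z_S-x_S\|_2\le\kappa(\varepsilon_2+\omega\varepsilon_3)+C_2\|\nu'\|_2 .
\end{equation}

\emph{Thresholding.} Write $x^\#=z_T$, where $T$ indexes $k$ largest magnitudes of $z$.
Then $\|z_S\|_2\le\|z_T\|_2$, that is,
$\|z_{S\setminus T}\|_2\le\|z_{T\setminus S}\|_2$. Since $|z_i|\le|u_i|$ for all $i$,
(\ref{grad}) gives
\begin{equation}\label{swap}
\|x^\#-z_S\|_2=\left(\|z_{T\setminus S}\|_2^2+\|z_{S\setminus T}\|_2^2\right)^{1/2}
\le\sqrt2\,\|u_{T\setminus S}\|_2\le\sqrt2\,\varepsilon_3 .
\end{equation}
Adding (\ref{onS}) and (\ref{swap}) proves (i). Lemma \ref{pursuit} then gives (ii).
\hfill$\Box$

\vskip 0.08in
To obtain the theorem of Zhao and Luo, it only remains to compare constants. Put
$$K=\sqrt{\frac{1+\delta_k}{1-\delta_{2k}}},\qquad
\alpha^*=\frac{2\delta_{3k}}{2\omega\delta_{3k}+\delta_{2k}},\qquad
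g(\gamma)=(2\omega+1)\gamma\sqrt{\frac{1+\gamma}{1-\gamma}}+\gamma .$$
Here $\delta_{2k}>0$, because $n>m$ columns cannot be orthonormal, and so
$0<\alpha^*<1$. On $[0,1)$, both $g(\gamma)$ and $g(\gamma)/\sqrt{1-\gamma^2}$ increase
strictly and continuously from $0$ to $\infty$. They therefore take the value $1$ at
unique points, denoted by $\gamma(\omega)$ and $\gamma^*(\omega)$, respectively.

\begin{Cor}\label{ZL}\emph{\cite[Theorem 4.5]{ZL21}}
Let $y=Ax+\nu$, let $x^p$ be $k$-sparse, and put
$$\widetilde\rho=(\delta_{2k}+2\omega\delta_{3k})K+\delta_{3k},\qquad
c_1=\frac{2\omega-1}{1-\alpha^*}K+1,\qquad
c_2=\frac{2}{(1-\alpha^*)\sqrt{1-\delta_{2k}}} .$$
\begin{itemize}
\item[\emph{(i)}] If $\delta_{3k}<\gamma(\omega)$, then $\widetilde\rho<1$ and
ROT$\omega$ satisfies
$$\|x^{p+1}-x_S\|_2\le\widetilde\rho\|x^p-x_S\|_2+c_1\|A^T\nu'\|_2+c_2\|\nu'\|_2 .$$
\item[\emph{(ii)}] If $\delta_{3k}<\gamma^*(\omega)$, then ROTP$\omega$ satisfies
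$$\|x^{p+1}-x_S\|_2\le\rho'\|x^p-x_S\|_2+\tau_1\|A^T\nu'\|_2+\tau_2\|\nu'\|_2 ,$$
where
$$\rho'=\frac{\widetilde\rho}{\sqrt{1-\delta_{2k}^2}}<1,\qquad
\tau_1=\frac{c_1}{\sqrt{1-\delta_{2k}^2}},\qquad
\tau_2=\frac{c_2+(1-\delta_{2k})^{-1}}{\sqrt{1-\delta_{2k}^2}} .$$
\end{itemize}
\end{Cor}

\emph{Proof.} From $\delta_k\le\delta_{2k}\le\delta_{3k}<1$ we get $1\le\kappa\le K$ and
$\alpha^*\ge2/(2\omega+1)$. Since $\sqrt2\le\omega K+1$, it follows that
$$\rho\le\widetilde\rho,\qquad C_1\le(2\omega+1)K+1\le c_1,\qquad C_2\le c_2 .$$
Also $(1-\delta_k)^{-1/2}\le(1-\delta_{2k})^{-1}(1-\delta_{2k}^2)^{-1/2}$. Theorem
\ref{main} now gives both error bounds. Finally, $\widetilde\rho\le g(\delta_{3k})<1$
in case (i), and $\rho'\le g(\delta_{3k})/\sqrt{1-\delta_{3k}^2}<1$ in case (ii).
\hfill$\Box$

\vskip 0.08in
For $\omega=1,2,3$, the bounds on $\delta_{3k}$ given in \cite{Z20} and
\cite[Corollary 4.6]{ZL21} are $1/5$, $1/7$ and $1/9$. Theorem \ref{main} allows larger
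values.

\begin{Cor}
Suppose that $\delta_{3k}\le0.24$ and $\omega=1$, or $\delta_{3k}\le0.19$ and
$\omega=2$, or $\delta_{3k}\le0.16$ and $\omega=3$. Then the coefficient of
$\|x^p-x_S\|_2$ is less than $1$ in both parts of Theorem \ref{main}.
\end{Cor}

\emph{Proof.} If $\delta_{3k}\le\gamma<1$, then
$$\rho\le\frac{\rho}{\sqrt{1-\delta_{2k}^2}}
\le\frac{(\omega+1)\gamma}{1-\gamma}+\frac{\sqrt2\,\gamma}{\sqrt{1-\gamma^2}} .$$
In the three cases, the right-hand side is below $0.982$, $0.978$ and $0.992$.
\hfill$\Box$

\begin{rem}\label{start}\rm
The estimates can fail at $p=0$ if $x^0$ is not $k$-sparse. Let $n\ge2m$ and let $P$ be
the orthogonal projector onto the null space of $A$. Its trace is at least $n/2$, so
$P_{ii}\ge1/2$ for some $i$. Take $x=\e_{\{i\}}$, $\nu=0$ and $x^0=x-Px/P_{ii}$. Then
$\|x^0-x\|_2\le\sqrt2$, and $u^0=x^0$ vanishes at $i$. Hence $x^1_i=0$ for both
algorithms, and $\|x^1-x\|_2\ge\|x^0-x\|_2/\sqrt2$, however small $\delta_{3k}$ is.
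\end{rem}

\section{Theoretical performance of OT and OTP}

For completeness, we also derive the error bounds of
\cite[Theorems 3.5 and 3.7]{ZL21}. The argument here is that of Zhao and Luo, written
with block matrices so that even and odd $k$ are covered together. OT and OTP are the
algorithms of Section 2 with $\omega=1$ and with $w$ restricted to $\{0,1\}^n$ in
(\ref{QP}).

\begin{Thm}\emph{\cite{ZL21}}
Let $\delta=\delta_{2\lceil k/2\rceil}$ and suppose that $\mu:=1-\delta-2\delta_k>0$. If
$x^p$ is $k$-sparse, the next iterate of OT or OTP satisfies
$$\|x^{p+1}-x_S\|_2\le\sqrt{\frac{1+\delta_k}{\mu}}
\left(\sqrt5\,\delta\|x^p-x_S\|_2+\|A^T\nu'\|_2\right)+\frac{2}{\sqrt\mu}\|\nu'\|_2 .$$
\end{Thm}

\emph{Proof.} Let $B_{U,V}$ be the submatrix of $I-A^TA$ with rows $U$ and columns $V$,
so that $\|B_{U,V}\|_2\le\delta_{|U\cup V|}$. The norm of a $2\times2$ block matrix is at
most twice the largest norm of a block. Halving $U$ and $V$ therefore gives
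$\|B_{U,V}\|_2\le2\delta_{\lceil|U|/2\rceil+\lceil|V|/2\rceil}$.

Any set of at most $2k$ indices splits into two parts of sizes at most
$2\lfloor k/2\rfloor$ and $2\lceil k/2\rceil$. The diagonal blocks then have norm at most
$\delta$, and the off-diagonal blocks at most $2\delta_k$. Thus $1-\delta_{2k}\ge\mu$.
By optimality, $\|y-Ax^{p+1}\|_2\le\|y-Au^p_S\|_2$, and so
$$\sqrt\mu\,\|x^{p+1}-x_S\|_2\le\sqrt{1+\delta_k}\,\|u^p_S-x_S\|_2+2\|\nu'\|_2 .$$
For $T=\supp(x^p)\setminus S$ we have
$\|B_{S,S\cup T}\|_2^2\le\|B_{S,S}\|_2^2+\|B_{S,T}\|_2^2\le5\delta^2$. Hence
$\|u^p_S-x_S\|_2\le\sqrt5\,\delta\|x^p-x_S\|_2+\|A^T\nu'\|_2$, as required.
\hfill$\Box$

\vskip 0.08in
The coefficient of $\|x^p-x_S\|_2$ is less than $1$ when $5\delta^3+5\delta^2+3\delta<1$,
that is, when $\delta<0.22747\ldots$ The value $0.2275$ printed in \cite{ZL21} is
slightly above this root and should be read as $0.2274$, the value given in
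\cite{SZZ23}.

\section{Conclusions}

The guarantee for ROT$\omega$ and ROTP$\omega$ reduces to the recursion (\ref{key}). That
recursion uses only two facts: the indicator vector of $S$ is feasible in every
compression, and a product of feasible weights is an average of $k$-sparse binary
vectors. The resulting bounds imply those of Zhao and Luo, and they halve the coefficient
of $\omega\delta_{3k}$ in the contraction factor. We do not claim that the new RIP bounds
are sharp.

\end{document}
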